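# Gaussian Optimality in LeJEPA: A Short Proof Without the Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well a frozen encoder can be probed depends on the distribution of its embeddings. The main theorem of LeJEPA (Balestriero and LeCun, 2025) relates the integrated square bias of nearest-neighbor and kernel probes to Fisher information, and thereby singles out the isotropic Gaussian. We give a shorter proof. First, we linearize the weights of the probe, which treats both probes at once and uses one derivative of the density instead of three. Second, we show by the product rule that the cross term left undetermined in the original argument is always zero. Third, a classical completed square settles all four covariance constraints together. We also justify integrating the remainder over the whole space, a step the original proof omits, and we give counterexamples to three stronger readings of the statement.

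## 1 Introduction

A self-supervised encoder is trained before its downstream task is known. This raises the question of *which embedding distribution makes an unknown target easiest to recover by local averaging*. Theorem 1 of Balestriero and LeCun (2025), henceforth BL, answers that it is the isotropic Gaussian.

Their proof (BL, Appendices B.3–B.5 and B.7) proceeds case by case. For each of two probes, it expands a numerator and a denominator to second order and then expands their quotient. It distinguishes two cases for a cross term, invokes the matrix Cramér–Rao bound with its equality case, and solves four constrained optimization problems. We show that none of these case distinctions is needed.

**Contribution 1: We reduce the argument to three short identities.** Lemmas 1–3 (Section 3) replace all the steps above. Each takes a few lines of calculus. The second also identifies the $O(r_0^4)$ term in the nearest-neighbor formula.

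**Contribution 2: We prove the theorem for the bias itself.** BL integrate a pointwise expansion without bounding its remainder where the density is small. Lemma 4 (Section 4) supplies that bound under a condition met by the usual kernels. Without some such condition the conclusion is false.

## 2 Background and Notations

We fix the setting (Section 2.1) and then specify how the theorem is to be read (Section 2.2).

### 2.1 Notations and Definitions

**Embeddings.** The embeddings have a centered density $p\in C^1(\mathbb R^d)$ with bounded gradient and finite covariance $\Sigma$. The score is $s=\nabla p/p$, set to zero where $p=0$. Zeros of $p$ are minima, so $\nabla p=sp$ everywhere. We assume that the Fisher information $J(p)=\int|s|^2p$ is finite. A *scalar constraint* is any one of the four considered by BL:
$$\operatorname{tr}\Sigma=d\sigma^2,\qquad \det\Sigma=\sigma^{2d},\qquad \|\Sigma\|_F=\sqrt d\,\sigma^2,\qquad \lambda_{\max}(\Sigma)\le\sigma^2 .$$

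**Targets.** As in BL's expansions, a target is a function $\eta\in C^2(\mathbb R^d)$ with bounded derivatives. We put $M_\eta=\|\nabla\eta\|_\infty+\|\nabla^2\eta\|_\infty$. An *isotropic prior* is a law on targets with $\mathbb E_\eta M_\eta^2<\infty$ and, for some $\tau_g>0$,
$$\mathbb E_\eta[\nabla\eta(x)\nabla\eta(x)^\top]=\tau_g^2I\quad\text{for all }x.$$
Its *curvature* is the bounded function $\kappa(x)=\mathbb E_\eta(\Delta\eta(x))^2$. For $L>0$ and $B\ge0$, let
$$\mathcal M(L,B)=\{\eta\in C^2(\mathbb R^d):|\nabla\eta|\le L,\ |\Delta\eta|\le B\}.$$

**Probes.** A kernel $K$ is the density of a random vector $U$ with $\mathbb EU=0$ and $\mathbb E[UU^\top]=\mu I$, where $\mu=\mu_2(K)$. At a query $x$, the Nadaraya–Watson probe averages the labels of the samples $z_n$ with weights proportional to $K((z_n-x)/h)$. As in BL, its bias is computed from the expected numerator and denominator. With $\mathbb E$ denoting expectation over $U$, set
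$$p_h(x)=\mathbb E\,p(x+hU),\qquad w_h=\frac{p(x+hU)}{p_h(x)},\qquad \delta_h=\eta(x+hU)-\eta(x).$$
The bias and the integrated square bias are
$$b_h(x)=\mathbb E[w_h\delta_h],\qquad \mathrm{ISB}_h=\int b_h^2\,p .$$

The radius-based $k$-NN probe is the case where $U$ is uniform on the unit ball and $h=r_0$. There $\mathbb E|U|^2=d/(d+2)$, so $\mu=1/(d+2)$. For this probe, $b_h$ is also the exact finite-sample bias, given that the ball contains a sample.

We call $K$ *localized* if there are $c,r,C,\varepsilon>0$ such that
$$c\,\mathbf 1_{\{|u|\le r\}}\le K(u)\le C(1+|u|)^{-d-4-\varepsilon}.$$
The ball, Epanechnikov, Gaussian and Laplace kernels are localized. Limits are taken as $h\to0$, and $C$ denotes a constant that may change between lines.

### 2.2 The Need for a Precise Statement

Three points in BL's statement require care. For each, Appendix B shows that the unrestricted reading is false.

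1. **Order of limit and integral.** BL integrate the square of the pointwise leading term of $b_h$. We prove that version for every kernel, and the version for the exact $\mathrm{ISB}_h$ for localized kernels. The exponent in the tail condition cannot be lowered below $d+4$.
2. **The $O(r_0^4)$ term.** This term has the same order as the one containing $J(p)$. BL treat its curvature part as independent of $p$, which holds when $\kappa$ is constant. We state that hypothesis where it is used. It is satisfied by every stationary prior.
3. **The worst case.** Over $\mathcal M(L,B)$, BL's argument shows that the Gaussian minimizes the stated upper bound, and so does ours. The Gaussian need not minimize the worst-case leading term itself.

## 3 Three Identities Single Out the Isotropic Gaussian

We compute the leading bias (Section 3.1), average its square over targets (Section 3.2), and minimize the result (Section 3.3).

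### 3.1 Both Probes Share One Bias

The increment $\delta_h$ is already of order $h$. To find the bias to second order, we therefore need the weight only to first order, where it equals $1+hU\cdot s$. Define the linearized bias and the linearization error by
$$\ell_h(x)=\mathbb E\big[(1+hU\cdot s(x))\,\delta_h\big],\qquad e_h(x)=\mathbb E\Big[|U|\,\Big|\frac{w_h-1}{h}-U\cdot s(x)\Big|\Big].$$
The error $e_h$ does not involve the target. Since $|\delta_h|\le h\|\nabla\eta\|_\infty|U|$,
$$|b_h-\ell_h|\le h^2\|\nabla\eta\|_\infty\,e_h. \tag{1}$$

> **Lemma 1 (First-order weights suffice).** Wherever $p>0$, we have $e_h\to0$, and both $b_h/h^2$ and $\ell_h/h^2$ converge to
> $$\beta=\mu\big(s\cdot\nabla\eta+\tfrac12\Delta\eta\big).$$
> Moreover, $|\ell_h|\le Ch^2M_\eta(1+|s|)$, and on each set $\{p\ge 1/n\}$ the functions $e_h$ are uniformly bounded for small $h$. (Proof in Appendix A.1.)

### 3.2 An Isotropic Prior Has No Cross Term

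Squaring $\beta$ produces the product $\Delta\eta\,\nabla\eta$. BL either assume that its mean vanishes or absorb it into the $O(r_0^4)$ term. In fact, that mean is a combination of derivatives of $\mathbb E_\eta[\nabla\eta\nabla\eta^\top]$, which is constant.

> **Lemma 2 (Isotropy cancels the cross term).** Every isotropic prior satisfies $\mathbb E_\eta[\Delta\eta\,\nabla\eta]=0$. Hence
> $$\mathbb E_\eta\,\beta^2=\mu^2\big(\tau_g^2|s|^2+\tfrac14\kappa\big).$$
> (Proof in Appendix A.2.)

### 3.3 One Inequality Handles Every Constraint

The geometric mean of the eigenvalues of $\Sigma$ is at most their arithmetic mean, their quadratic mean and their maximum. Each scalar constraint therefore implies $\det\Sigma\le\sigma^{2d}$. Each is also satisfied by $\gamma=\mathcal N(0,\sigma^2I)$.

> **Lemma 3 (The determinant suffices).** If $\det\Sigma\le\sigma^{2d}$, then $J(p)\ge d/\sigma^2$, with equality if and only if $p=\gamma$. (Proof in Appendix A.3.)

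## 4 Gaussian Optimality: From the Leading Term to the Exact Bias

Lemmas 1–3 already give the theorem for the leading term $h^2\beta$, which is the quantity BL compute. We now pass to the exact bias.

### 4.1 Low-Density Queries Are Negligible

By (1), a single estimate serves all targets and both probes.

> **Lemma 4 (The remainder integrates to zero).** If $K$ is localized, then $\int e_h^2\,p\to0$. (Proof in Appendix A.4.)

> **Theorem 1 (Isotropic Gaussian optimality).** Let $K$ be localized.
>
> **(i)** Under an isotropic prior,
> $$\mathbb E_\eta\,\mathrm{ISB}_h=\mu^2h^4\Big(\tau_g^2J(p)+\tfrac14\int\kappa\,p\Big)+o(h^4).$$
> In particular, the prior-averaged $k$-NN probe has
> $$\mathrm{ISB}_{k\text{-NN}}=\frac{r_0^4}{(d+2)^2}\,\tau_g^2J(p)+O(r_0^4).$$
>
> **(ii)** For every target in $\mathcal M(L,B)$,
> $$\mathrm{ISB}_h\le\Big(\frac{h^2\mu}{2}\Big)^2\big(2B^2+8L^2J(p)\big)+o(h^4).$$
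>
> **(iii)** Under any scalar constraint, $\gamma$ is the unique minimizer of $J(p)$, and hence of the Fisher term in (i) and of the leading term of the bound in (ii). If $\kappa$ is constant, then for both probes every other feasible $p$ has strictly larger $\mathbb E_\eta\mathrm{ISB}_h$ than $\gamma$ once $h$ is small enough, depending on $p$.
>
> For an arbitrary kernel, the same statements hold with $b_h$ replaced by its leading term $h^2\beta$. (Proof in Appendix A.5.)

Appendix A.2 of BL restates (ii) with a supremum over $\mathcal M(L,B)$. For the leading term, this form is immediate. It also holds for the exact bias, with no bound on the Hessian, by a separate argument that Theorem 1 does not use.

> **Proposition 1 (The remainder is uniform).** If $K$ is localized, then
> $$\sup_{\eta\in\mathcal M(L,B)}\mathrm{ISB}_h\le\Big(\frac{h^2\mu}{2}\Big)^2\Big(B+2L\sqrt{J(p)}\Big)^2+o(h^4),$$
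> which is at most the bound in Theorem 1(ii). (Proof in Appendix A.6.)

### 4.2 Relation to Prior Work

The theorem, and the idea of comparing embedding distributions through $J(p)$, are due to BL. The closest later treatment we know is that of Bai et al. (2026), who follow BL's strategy and extend it to anisotropic priors. Nicollier et al. (2026) study nearest neighbors with a spatially varying radius, a different estimator, and obtain uniform optima on compact manifolds.

Our tools have precedents. The formula for $\beta$ is classical and goes back to Rosenblatt (1969). For the Gaussian kernel, Kokot et al. (2026) split the smoother into a convolution and a density-dependent covariance, which is close to our use of $w_h-1$. Lemma 2 is an instance of the orthogonality between first and second derivatives of a random field whose induced metric is constant (see Adler and Taylor, 2007). The inequality $J(p)\ge\operatorname{tr}\Sigma^{-1}$ is classical (Stam, 1959, in one dimension), as is its proof by comparison with the Gaussian score (see Rioul, 2011). The tiling step in Lemma 4 adapts the covering arguments of Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

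What we add is their combination into one short proof, the observation that BL's cross-term hypothesis is automatic, the remainder estimates, and the counterexamples. None of the results cited here is used without proof.

## 5 Conclusion

The Gaussian optimality theorem of LeJEPA follows from a first-order expansion of the probe's weights, the product rule, and a completed square. One further estimate carries it from the leading term to the exact integrated bias. Under an isotropic prior of constant curvature, both probes rank embedding distributions, to leading order, exactly by their Fisher information.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

The quotient $(p(x+hU)-p(x))/h$ is bounded by $\|\nabla p\|_\infty|U|$ and tends to $U\cdot\nabla p(x)$. Since $\mathbb EU=0$, dominated convergence gives $p_h(x)=p(x)+o(h)$. Hence
$$\frac{w_h-1}{h}=\frac{p(x+hU)-p_h(x)}{h\,p_h(x)}\longrightarrow U\cdot s(x).$$
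For small $h$, this ratio is bounded by $C_n(1+|U|)$ on $\{p\ge1/n\}$. So $e_h$ is bounded there and tends to zero. Using $\mathbb EU=0$ again, together with Taylor's formula,
$$\frac{\ell_h}{h^2}=\mathbb E\Big[\frac{\delta_h-hU\cdot\nabla\eta}{h^2}+(U\cdot s)\frac{\delta_h}{h}\Big]\longrightarrow\mathbb E\Big[\tfrac12U^\top\nabla^2\eta\,U+(U\cdot s)(U\cdot\nabla\eta)\Big]=\beta,$$
where the integrand is dominated by $M_\eta(1+|s|)|U|^2$. By (1), $b_h/h^2$ has the same limit. ∎

*Remark.* The pointwise limit persists for signed kernels with $\int(1+|u|^2)|K|<\infty$, by taking the bounds against $|K|$. It also persists for Lipschitz $\eta\in C^2$ with unbounded Hessian. In that case $|\delta_h-hU\cdot\nabla\eta|\le C_xh^2|U|^2$, by Taylor's formula when $|hU|\le1$ and by the Lipschitz bound otherwise.

### A.2 Proof of Lemma 2

By the product rule,
$$\Delta\eta\,\partial_k\eta=\sum_i\partial_i(\partial_i\eta\,\partial_k\eta)-\tfrac12\,\partial_k|\nabla\eta|^2. \tag{2}$$
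Take $\mathbb E_\eta$, which commutes with these derivatives because $\mathbb E_\eta M_\eta^2<\infty$. Every quantity differentiated on the right has constant mean, so the result is zero. Expanding $\beta^2$ and using $\mathbb E_\eta(s\cdot\nabla\eta)^2=\tau_g^2|s|^2$ gives the formula. ∎

### A.3 Proof of Lemma 3

The functions $x_kp$ and $x_k\partial_ip=x_ks_ip$ are integrable by Cauchy–Schwarz. Thus $\int\partial_i(x_kp)=0$, which says that $\int s\,x^\top p=-I$. Expanding the square,
$$0\le\int|s+\Sigma^{-1}x|^2\,p=J(p)-\operatorname{tr}\Sigma^{-1}.$$
By the AM–GM inequality,
$$J(p)\ge\operatorname{tr}\Sigma^{-1}\ge d\,(\det\Sigma)^{-1/d}\ge d/\sigma^2 .$$
Equality throughout forces $\Sigma=\sigma^2I$ and, by continuity, $\nabla p=-xp/\sigma^2$ everywhere. Then $p\,e^{|x|^2/(2\sigma^2)}$ is constant, so $p=\gamma$. Conversely, $J(\gamma)=d/\sigma^2$. ∎

### A.4 Proof of Lemma 4

Let $Q_n=\{|x|\le n,\ p\ge1/n\}$. These sets increase to $\{p>0\}$, and Lemma 1 gives $\int_{Q_n}e_h^2\,p\to0$. Also $e_h\le R_h+d\mu|s|$, where $R_h=\mathbb E[|U|\,|w_h-1|]/h$. It therefore suffices to prove, with $C$ independent of $n$, that
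$$\limsup_{h\to0}\int_{Q_n^c}R_h^2\,p\le C\int_{Q_{n-1}^c}|s|^2p, \tag{3}$$
and then to let $n\to\infty$.

Put $f=\sqrt p$. Approximating it by $\sqrt{p+1/m}-\sqrt{1/m}$ shows that $f\in H^1(\mathbb R^d)$, with $\nabla f=fs/2$. Let $U'$ be an independent copy of $U$. Then
$$h^2R_h^2\le4\,\mathbb E\big[|U|^2(\sqrt{w_h}-1)^2\big]\le\frac4{p_h(x)}\,\mathbb E\big[|U|^2\big(f(x+hU)-f(x+hU')\big)^2\big]. \tag{4}$$
The first step is Cauchy–Schwarz, with $\mathbb E(\sqrt{w_h}+1)^2\le4$. The second is the reverse triangle inequality, since $\sqrt{p_h(x)}$ is the $L^2$ norm of the random variable $f(x+hU')$.

Tile $\mathbb R^d$ by cubes $D$ of diameter $rh$. The lower bound on $K$ gives $p_h\ge ch^{-d}\int_Dp$ on $D$, so
$$\int_D p/p_h\le C|D|.$$
Replacing $x$ by another point $y\in D$ shifts the kernel variables by at most $r$. By the upper bound on $K$, the last expectation in (4) is therefore at most $CF_h(y)$, where
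$$F_h(y)=\iint\big(f(y+hu)-f(y+hu')\big)^2\psi(u)\psi(u')\,du\,du',\qquad\psi(u)=(1+|u|)^{-d-2-\varepsilon}.$$
Together these bounds give $h^2\int_DR_h^2\,p\le C|D|\inf_DF_h\le C\int_DF_h$.

Sum over the cubes meeting $Q_n^c$, and call their union $T_h$. Write the increment of $f$ as an integral along the segment $v_t=tu+(1-t)u'$ and apply Cauchy–Schwarz:
$$\int_{Q_n^c}R_h^2\,p\le C\iint\!\int_0^1|u-u'|^2\psi(u)\psi(u')\Big(\int_{T_h+hv_t}|\nabla f|^2\Big)dt\,du\,du'.$$
The weight $|u-u'|^2\psi(u)\psi(u')$ is integrable, and the inner integral is at most $J(p)/4$. Since $Q_{n-1}$ is a compact subset of the interior of $Q_n$, for each fixed $v$ the set $T_h+hv$ misses $Q_{n-1}$ once $h$ is small. The reverse Fatou lemma gives (3). ∎

### A.5 Proof of Theorem 1

By Lemma 1 and dominated convergence, $\ell_h/h^2\to\beta$ in $L^2(p)$. By (1) and Lemma 4, so does $b_h/h^2$. Because $\mathbb E_\eta M_\eta^2<\infty$, both limits also hold in $L^2(p\otimes\text{prior})$. Thus
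$$\mathrm{ISB}_h=h^4\int\beta^2p+o(h^4),$$
for each target and on average. This is the only use of localization, and it is not needed for the leading-term version.

Integrating Lemma 2 against $p$ gives (i). Integrating
$$\beta^2\le(\mu/2)^2(B+2L|s|)^2\le(\mu/2)^2(2B^2+8L^2|s|^2)$$
gives (ii). Lemma 3 gives the first claim of (iii). If $\kappa$ is constant, then by (i) the values of $\mathbb E_\eta\mathrm{ISB}_h$ for $p$ and $\gamma$ differ by
$$\mu^2h^4\tau_g^2\big(J(p)-J(\gamma)\big)+o(h^4),$$
which is positive for small $h$ when $p\ne\gamma$. ∎

### A.6 Proof of Proposition 1

Norms are those of $L^2(dx)$, and $f=\sqrt p$, so $\|\nabla f\|=\sqrt{J(p)}/2$. By (1) and Lemma 4, it suffices to show, uniformly over $\mathcal M(L,B)$, that
$$\|f\ell_h\|\le\mu h^2\big(B/2+2L\|\nabla f\|\big)+o(h^2).$$

Let $V=f\nabla\eta$. Its divergence is $f\Delta\eta+\nabla f\cdot\nabla\eta$, and its curl $(\partial_iV_k-\partial_kV_i)_{i<k}$ is $\nabla f\wedge\nabla\eta$. Plancherel's theorem and the identity $(a\cdot b)^2+|a\wedge b|^2=|a|^2|b|^2$ give
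$$\|\nabla V\|=\big(\|\operatorname{div}V\|^2+\|\operatorname{curl}V\|^2\big)^{1/2}\le B+L\|\nabla f\|.$$

Include in $\mathbb E$ an independent variable $t$, uniform on $[0,1]$, and write $g^t(x)=g(x+thU)$. Since $\delta_h=h\int_0^1U\cdot(\nabla\eta)^t\,dt$,
$$f\ell_h=h\,\mathbb E[U\cdot V^t]+h^2\,\mathbb E\Big[\Big(\frac{f-f^t}{h}+2U\cdot\nabla f\Big)\,U\cdot(\nabla\eta)^t\Big].$$

The first term has Fourier transform $h\,\mathbb E[(U\cdot\widehat V)(e^{ithU\cdot\xi}-1)]$. By Cauchy–Schwarz, its modulus is at most $\frac12\mu h^2|\xi||\widehat V|$. The norm of the first term is therefore at most $\frac12\mu h^2(B+L\|\nabla f\|)$.

In the second term, $(f-f^t)/h\to-tU\cdot\nabla f$ in $L^2$, with norm at most $|U|\|\nabla f\|$. Moreover,
$$\big\|f\,((\nabla\eta)^t-\nabla\eta)\big\|\le\|V^t-V\|+L\|f^t-f\|\le Ch|U|.$$
Splitting according to whether $|\nabla f|\le mf$ gives
$$\big\|\,|\nabla f|\,((\nabla\eta)^t-\nabla\eta)\big\|\le Cmh|U|+2L\big\|\nabla f\,\mathbf 1_{\{|\nabla f|>mf\}}\big\|.$$
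Letting $h\to0$ and then $m\to\infty$ shows that the left side tends to zero uniformly in $\eta$. It is also at most $2L\|\nabla f\|$. By dominated convergence, the second term therefore equals
$$h^2\,\mathbb E[(2-t)(U\cdot\nabla f)(U\cdot\nabla\eta)]=\tfrac32\mu h^2\,\nabla f\cdot\nabla\eta$$
up to a uniform $o(h^2)$ in norm. This has norm at most $\frac32\mu h^2L\|\nabla f\|$. Adding the two bounds proves the claim. ∎

## B Stronger Readings Fail

The three examples correspond to the three points of Section 2.2. None is used above. Throughout, $\gamma=\mathcal N(0,I)$.

### B.1 Second Moments of the Kernel Are Insufficient

Take $d=1$, $p=\gamma$, $\eta(x)=x$, and $K(u)\propto(1+|u|)^{-1-a}$ with $2<a<4$. This kernel meets all of BL's conditions. Write $K_h(y)=K(y/h)/h$, and define $R>0$ by $p(R)=h^a$, so that $R\asymp\sqrt{\log(1/h)}$.

Let $x\in[R,R+1/R]$, where $p(x)\asymp h^a$. Splitting $p_h(x)=\int K_h(y)p(x+y)\,dy$ at $|y|=1/R$ gives $p_h(x)\lesssim h^aR^{1+a}$. On the other hand,
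$$-b_h(x)\,p_h(x)=\int_0^\infty yK_h(y)\big(p(x-y)-p(x+y)\big)dy\gtrsim h^aR^{-a},$$
because the integrand is nonnegative and we may keep only $y\in[x-1,x]$. Hence $\mathrm{ISB}_h\gtrsim h^aR^{-3-4a}$, and $\mathrm{ISB}_h/h^4\to\infty$.

### B.2 Varying Curvature Can Beat the Gaussian

Take $d=1$. Let $p$ be a centered density of unit variance that is the square of a smooth compactly supported function. Let $\varphi\ne0$ be a smooth bump supported away from the support of $p$, and let $\theta'=m\varphi$. With independent uniform signs $\epsilon_1,\epsilon_2$, set
$$\eta(x)=\int_0^x(\epsilon_1\cos\theta+\epsilon_2\sin\theta).$$
This prior has $\mathbb E_\eta\eta'=0$, $\tau_g=1$ and $\kappa=m^2\varphi^2$. The bracket in Theorem 1(i) equals $J(p)$ for $p$, and $1+\frac{m^2}{4}\int\varphi^2\gamma$ for $\gamma$. For large $m$, the Gaussian is worse.

### B.3 The Minimizer of the Bound Need Not Be Minimax

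Take $d=3$ and $L=1$. Up to the factor $(\mu/2)^2$, the worst-case leading coefficient is
$$W(p)=\sup_{\eta\in\mathcal M(1,B)}\int(\Delta\eta+2s\cdot\nabla\eta)^2p .$$
Suppose that $p$ is smooth, positive, and Gaussian outside a compact set. Identity (2) and an integration by parts give
$$\int(\Delta\eta+2s\cdot\nabla\eta)^2p=\int(\Delta\eta)^2p+\int\nabla\eta^\top A_p\nabla\eta,\qquad A_p=2(\Delta p)I-4p\,\nabla^2\log p .$$
In particular, $A_\gamma=2(|x|^2-1)\gamma I$. Put $\Lambda=2\int(|x|^2-1)_+\gamma$.

**A competitor.** Move a little of the mass of $\gamma$ inward, by a smooth radial perturbation supported in $\{|x|<1/2\}$ and small in $C^2$. The covariance becomes $\rho I$ with $\rho<1$, while $A_p$ stays negative definite on that ball and is unchanged elsewhere. Dilating back to covariance $I$ gives a density $q$ with $W(q)\le B^2+\rho\Lambda$ for every $B$.

**The Gaussian.** Choose a smooth radial $\eta_0$ with compactly supported gradient, $\|\nabla\eta_0\|_\infty<1$, and $\int\nabla\eta_0^\top A_\gamma\nabla\eta_0>\rho\Lambda$. This is possible by letting $|\nabla\eta_0|$ approximate $\mathbf 1_{\{|x|>1\}}$. Fix $B>\|\Delta\eta_0\|_\infty$.

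For $B'$ slightly below $B$, let $g(x,\cdot)$ be the $1$-periodic wave equal to $B'$ on an initial part of $[0,1]$ and to $-B'$ on the rest, with mean $\Delta\eta_0(x)$. Mollify it in the periodic variable $t$, which makes it jointly smooth. Let $G$ be the periodic, mean-zero solution of $\partial_t^2G=g-\Delta\eta_0$. With a smooth compactly supported cutoff $0\le\chi\le1$, set
$$\eta_n(x)=\eta_0(x)+n^{-2}\chi(x)\,G(x,nx_1).$$
Then $\nabla\eta_n\to\nabla\eta_0$ uniformly, and
$$\Delta\eta_n=(1-\chi)\Delta\eta_0+\chi\,g(x,nx_1)+O(1/n).$$
So $\eta_n\in\mathcal M(1,B)$ for large $n$. Taking $B'$ close to $B$, the mollifier narrow, and $\chi=1$ on a large ball makes $\lim_n\int(\Delta\eta_n)^2\gamma$ as close to $B^2$ as we wish. Therefore $W(\gamma)>B^2+\rho\Lambda\ge W(q)$.
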